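# Testing Halfspaces with Relative Error: Õ(1/ε) Calls Suffice in Gaussian Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the cost of testing whether a class in Gaussian space is a halfspace when error is measured relative to the probability of the class. The tester receives random members of the class and asks membership queries. We prove that Õ(1/ε) oracle calls suffice and that Ω(1/ε) are necessary. The bound depends neither on the dimension nor on the probability of the class, which may be arbitrarily small. The tester is not told this probability, nor the mean or covariance of the Gaussian. The proof rests on a dimension-free stability theorem for Kac's characterization of the normal distribution.

## 1 Introduction

A property tester decides, from few observations, whether a class $S\subseteq\mathbb R^n$ has a given form or is far from every class of that form. The usual distance is the probability of the symmetric difference. It says nothing about a rare class, which is always close to the empty set.

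The *relative-error* model [6] divides this distance by the probability of $S$. Since queries alone may never find a rare class, the tester also receives random members of $S$. On the Boolean cube, testing halfspaces in this model requires $\tilde\Omega(\log n)$ calls [7]. In Gaussian space, testers sublinear in $n$ are known [8], but their guarantees involve the probability of the class. This leaves open whether Gaussian halfspaces can be tested at a cost depending only on the accuracy $\varepsilon$.

We show that they can. Our tester rotates a few samples among themselves while keeping their sum fixed. Such rotations preserve every Gaussian distribution, and they produce points at the scale of the class, however thin it is.

The results are as follows:

- A relative-error tester for Gaussian halfspaces that makes $O(\varepsilon^{-1}\log^{10}(1/\varepsilon))$ calls and knows nothing about the Gaussian or the probability of the class (Theorem 1).
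- A dimension-free proof that a class nearly closed under one family of such rotations has nearly full probability (Lemma 4).
- A lower bound of $\Omega(1/\varepsilon)$ calls (Section 3.5.1).
- The same upper bound for additive error (Section 3.5.2).

## 2 Related work

Earlier work falls into two groups. The first concerns halfspace testing. Matulef, O'Donnell, Rubinfeld and Servedio [17] test Gaussian and Boolean halfspaces to additive error with $\mathrm{poly}(1/\varepsilon)$ queries. About $\sqrt n$ random Gaussian examples are needed without queries [1]. Distribution-free testing needs $\tilde\Omega(n)$ queries [10], and [9] studies an intermediate model. Closest to us are Chen, De, Huang, Nadimpalli, Servedio and Yang [8], who obtain sublinear relative-error testers from Hermite analysis and Gaussian isoperimetry. To our knowledge, no bound independent of both the dimension and the probability of the class was known.

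The second group concerns testing by symmetry. Kac [14] characterized the normal law by the independence of rotated pairs. Rotation invariance has been used to test Gaussian quantum states [12], and the product test [13] is a dimension-free relative. The constant $5/4$ in Lemma 2 is the spectral gap of Kac's walk on three particles [5, 16], and the gradient flow argument there is Łojasiewicz's. Our additivity checks follow linearity testing [2, 11].

Unlike [8], we do not compare statistics of $S$ with those of a halfspace of the same probability. All our operations are affine invariant, and the probability cancels from the analysis.

## 3 Algorithm

Let $\gamma$ be a nondegenerate Gaussian distribution on $\mathbb R^n$ and $S$ a Borel set with $p=\gamma(S)>0$. Write $\nu=\gamma|_S$ for the conditional distribution. A *call* either draws a sample from $\nu$ or asks whether a chosen point lies in $S$.

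A *halfspace* is a set $\{\ell\ge0\}$ with $\ell$ affine, possibly constant. The class $S$ is *$\varepsilon$-far* if $\gamma(S\triangle H)>\varepsilon p$ for every halfspace $H$.

We write TV for total variation distance and $\bar\Phi$ for the standard normal tail. All implicit constants are absolute. We use four standard facts.

1. **(F1)** [4] If $Q\ne0$ has degree at most two and $x$ is Gaussian, then $\Pr[|Q(x)|\le s\|Q\|_2]=O(\sqrt s)$.
2. **(F2)** [3] Let $x,y$ be standard Gaussian vectors with correlation $\rho\in[0,1]$. Among sets $A,B$ of given measures, parallel halfspaces maximize $\Pr[x\in A,\,y\in B]$.
3. **(F3)** [18] For such vectors with any correlation $\rho$, a set $B$ of measure $b$ satisfies $\Pr[x,y\in B]\le b^{2/(1+|\rho|)}$.
4. **(F4)** (See [15].) Let $Y$ have a log-concave density on $\mathbb R$ and standard deviation $\sigma$. The density is at most $1/\sigma$, and is $\Omega(1/\sigma)$ between the 1% and 99% quantiles. Also $\Pr[|Y-\mathbb EY|>s\sigma]\le e^{1-s}$.

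### 3.1 Rotations and the Gaussian Distribution

We write $N$ points as the columns of a matrix $X$. The row of values of a function $h$ on these columns is $h(X)$, and $\mathbf 1$ is the all-ones row.

**Lemma 1.** *Let $U$ be an orthogonal $N\times N$ matrix with $\mathbf 1U=\mathbf 1$. Then $X\mapsto XU$ preserves $\gamma^N$. For $X\sim\nu^N$ and $A\subseteq S^N$,*
$$\Pr[XU\in A]\le\nu^N(A),\qquad \mathrm{TV}(XU,X)=\Pr[XU\notin S^N].$$

*Proof.* Under $\gamma^N$ we have $X=\mu\mathbf 1+\Sigma^{1/2}Z$ with $Z$ standard Gaussian. The matrix $U$ fixes the first term and preserves the law of $Z$. So under $\nu^N$, both $X$ and $XU$ have densities with respect to $\gamma^N$ that take only the values $0$ and $p^{-N}$. Both formulas follow. ∎

Let $R_\theta(x,y)=(x\cos\theta+y\sin\theta,\,-x\sin\theta+y\cos\theta)$. A random $\theta$ is always uniform on $[0,2\pi)$.

**Lemma 2.** *Let $x,y$ be independent with a common density $\rho$ on a Euclidean space of any dimension. Suppose that*
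$$\mathbb E_\theta\,\mathrm{TV}\big(R_\theta(x,y),(x,y)\big)\le\beta\le1/16 .$$
*Then $\mathrm{TV}(\rho,\Gamma)\le2\sqrt\beta$ for some centered nondegenerate Gaussian $\Gamma$.*

*Proof.* On real $L^2$ functions of two points, $\Pi F=\mathbb E_\theta\,F\circ R_\theta$ is an orthogonal projection. It commutes with swapping the points. Put $P=I-\Pi$, and for a unit vector $\psi\in L^2$ define
$$E(\psi)=\|P(\psi\otimes\psi)\|^2=\tfrac12\,\mathbb E_\theta\|\psi\otimes\psi-(\psi\otimes\psi)\circ R_\theta\|^2 .$$
Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we have $E(\sqrt\rho)\le\beta$.

**A spectral gap.** The group $SO(3)$ acts unitarily on functions of three points. The projections $\Pi_{12},\Pi_{13},\Pi_{23}$ average over rotations about three perpendicular axes. Decompose the action into irreducible representations, that is, spherical harmonics of degrees $l\ge0$.

In degree $l$, each $\Pi_{ij}$ projects onto one unit zonal harmonic. These three vectors have pairwise inner product $c_l$, the value at zero of the $l$-th Legendre polynomial. For $l\ge1$ we have $-1/2\le c_l\le3/8$, so the sum of the three projections has norm $\max(1+2c_l,\,1-c_l)\le7/4$.

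Thus $T=P_{12}+P_{13}+P_{23}$ has spectrum in $\{0\}\cup[5/4,3]$, and $T^2\succeq\frac54T$.

**A gradient inequality.** Let $F=P(\psi\otimes\psi)$ and $u(x)=\int F(x,y)\psi(y)\,dy$. Then $F$ is symmetric and $\langle u,\psi\rangle=E$. For $\Psi=\psi^{\otimes3}$ we have $\langle P_{12}\Psi,P_{13}\Psi\rangle=\|u\|^2$, and hence
$$\langle\Psi,T\Psi\rangle=3E,\qquad\langle\Psi,T^2\Psi\rangle=3E+6\|u\|^2 .$$
The gap gives $\|u\|^2\ge E/8$. The gradient of $E$ on the unit sphere is $\nabla E=4(u-E\psi)$. Therefore, when $E\le1/16$,
$$\|\nabla E\|^2=16(\|u\|^2-E^2)\ge E .$$

**The flow.** The gradient is Lipschitz on the sphere, so the flow $\dot\psi=-\nabla E$ from $\sqrt\rho$ exists for all time. Along it, $\dot E\le-E$, and $\|\dot\psi\|\le-\dot E/\sqrt E$ while $E>0$. It therefore converges to some $\psi_*$ with $E(\psi_*)=0$ and $\|\psi_*-\sqrt\rho\|\le2\sqrt\beta$.

Let $\Gamma$ have density $\psi_*^2$. Then $\mathrm{TV}(\rho,\Gamma)\le2\sqrt\beta$, and $\Gamma\otimes\Gamma$ is invariant under every $R_\theta$. The characteristic function $\chi$ of any linear functional under $\Gamma$ thus satisfies $\chi(s)\chi(t)=\chi(\sqrt{s^2+t^2})$. Hence $\Gamma$ is a centered Gaussian. It is nondegenerate because it has a density. ∎

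### 3.2 Classes Closed under Exchange

**Lemma 3.** *If $\Gamma$ is a nondegenerate Gaussian and $\gamma(K)>0$, then $1-\gamma(K)=O(\mathrm{TV}(\gamma|_K,\Gamma))$.*

*Proof.* Let $t>0$ be an upper bound on the distance, which we may assume small. Write $d\Gamma/d\gamma=e^Q$ with $Q$ quadratic. Then
$$\mathbb E_\Gamma\big|1-1_Ke^{-Q}/\gamma(K)\big|\le2t .$$
By Markov's inequality, $|Q+\ln\gamma(K)|\le8t$ with $\Gamma$-probability at least $1/2$. By (F1), $\|Q+\ln\gamma(K)\|_{L^2(\Gamma)}=O(t)$.

Choose coordinates in which $\Gamma$ is standard and $\gamma$ is a product with means $b_i$ and variances $1/\lambda_i$. Then
$$\mathrm{Var}_\Gamma Q=\sum_i\big(\tfrac12(\lambda_i-1)^2+\lambda_i^2b_i^2\big),\qquad \mathbb E_\Gamma Q=\tfrac12\sum_i\big(\lambda_i-1-\ln\lambda_i+\lambda_ib_i^2\big).$$
The first sum is $O(t^2)$, so the second is too. Hence $|\ln\gamma(K)|=O(t)$. ∎

**Definition 1.** Write four points as $x_{1,2}=(m\pm d)/\sqrt2$ and $x_{3,4}=(m'\pm d')/\sqrt2$. An *exchange* replaces $(d,d')$ by $R_\theta(d,d')$ for a random $\theta$, producing points $z_1,\dots,z_4$. It *fails* if some $z_i\notin S$. Let $\beta(\gamma,S)$ be the probability of failure when the $x_i$ are independent samples from $\gamma|_S$.

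For fixed $\theta$, an exchange has the form in Lemma 1.

**Lemma 4.** *For every nondegenerate Gaussian $\gamma$ and every $S$ of positive measure, $1-\gamma(S)=O(\beta(\gamma,S))$.*

*Proof.* Exchanges commute with affine maps, so let $\gamma$ be standard. We may assume that $\beta=\beta(\gamma,S)$ is below a small absolute constant.

**The difference is unconstrained.** Let $\tau(\theta)$ be the distance between the laws of the quadruple before and after an exchange with angle $\theta$. Lemma 1 gives $\mathbb E\,\tau(\theta)=\beta$. By Lemma 2, the law of $d$ is within $2\sqrt\beta$ of a Gaussian $\Gamma$.

Averaging $\tau(\pi/2)\le\tau(\theta)+\tau(\pi/2-\theta)$ gives $\tau(\pi/2)\le2\beta$. So $(m,d)$ is within $2\beta$ of the independent pair $(m,d')$.

Given $m$, the law of $d$ is $\gamma|_{K_m}$, where $K_m=\{d:(m\pm d)/\sqrt2\in S\}$. Therefore $\mathbb E_m\mathrm{TV}(\gamma|_{K_m},\Gamma)\le4\sqrt\beta$. By Lemma 3 and Markov's inequality, $m$ lies with probability at least $1/2$ in
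$$W=\{m:\gamma(K_m)\ge1-\beta^{1/4}\}.$$
The density of $m$ with respect to $\gamma$ is at most $p^{-2}$, so $\gamma(W)\ge p^2/2$.

**The class is large.** Write $p=\bar\Phi(t)$ and $\gamma(W)=\bar\Phi(u)$. For $m,d$ drawn independently from $\gamma$, we have $\Pr[(m+d)/\sqrt2\notin S\mid m\in W]\le\beta^{1/4}$. By (F2), independent standard normal scalars $g,g'$ satisfy
$$\Pr[g+g'<\sqrt2\,t\mid g\ge u]\le\beta^{1/4}.\tag{1}$$

Suppose $p\le1-8^{-7}$, so that $t$ is bounded below. There is an absolute $C$ such that, for all such $t$,
$$\sqrt2t+C\ge0\qquad\text{and}\qquad\bar\Phi(\sqrt2t+C)\le\bar\Phi(t)^2/2 .$$
For $t\le1$ this is clear. For $t\ge1$ it follows from $\bar\Phi(t)^2\ge e^{-t^2}/(8\pi t^2)$ and $\bar\Phi(\sqrt2t+C)\le e^{-t^2-Ct}$.

Thus $\max(u,0)\le\sqrt2t+C$. Given $g\ge u$, we have $g\le\max(u,0)+1$ with probability at least $1/2$. So the left side of (1) is at least $\bar\Phi(C+1)/2$, which is impossible for small $\beta$. Hence $b=1-p<8^{-7}$.

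**The linear bound.** We have
$$z_1=\tfrac12\big((1+\cos\theta)x_1+(1-\cos\theta)x_2+\sin\theta\,(x_3-x_4)\big).$$
With probability $1/3$, $|\cos\theta|\le1/2$, and then all four coefficients have absolute value at most $3/4$. Fix such a $\theta$ and draw the $x_i$ from $\gamma$. By (F3),
$$\Pr[z_1\notin S,\ \text{all }x_i\in S]\ge b-4b^{8/7}\ge b/2 .$$
Therefore $\beta\ge b/6$. ∎

### 3.3 Testing a Class from its Members

**Problem.** Given $\varepsilon$ and the two oracles, accept if $S$ is a halfspace and reject if $S$ is $\varepsilon$-far, in each case with probability at least $2/3$.

By decreasing $\varepsilon$, we assume it is below a sufficiently small absolute constant. The notation $o(1)$ refers to $\varepsilon\to0$, uniformly in $n$, $\gamma$ and $S$. Set
$$L=\lceil\ln(1/\varepsilon)\rceil,\quad \delta=\varepsilon/L^7,\quad M=\lceil L/\delta\rceil,\quad k=L^{16},\quad \eta=\varepsilon^3,\quad\zeta=\varepsilon^4 .$$

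Fix a reference sample $x_0$. Suppose $S=\{\ell\ge0\}$, scaled so that $\ell(x_0)=1$. For $t\ne1$,
$$\ell\Big(\frac{x-tx_0}{1-t}\Big)=\frac{\ell(x)-t}{1-t},$$
so one query compares $\ell(x)$ with $t$.

**Definition 2.** The *height* $h(x)$ is the result of bisection with these comparisons, run to precision $\zeta$ from the interval with endpoints $\pm\sqrt2\lceil1/\varepsilon\rceil$.

No midpoint equals 1, and a height costs $O(L)$ queries. For a halfspace, $|h(x)-\ell(x)|\le\zeta$ whenever $|\ell(x)|\le1/\varepsilon$. For an arbitrary class, $h$ is some Borel function determined by $x_0$.

The tester also uses the following fixed objects.

- The intervals $I_-=[1/2,\,1-1/L]$ and $I_+=[1+1/L,\,2]$.
- The rotation $V$ of $\mathbb R^3$ about $(1,1,1)$ by the angle $\omega=L^{-3}$. Its first column is $(1-2v,\,v+v',\,v-v')$, where $v=(1-\cos\omega)/3$ and $v'=\sin\omega/\sqrt3$. The other columns are cyclic shifts. Off-diagonal entries have absolute value between $\omega/2$ and $\omega$.
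- The levels $t_j=\delta(1+1/L)^j$ for $0\le j\le J$, where $J=O(L^2)$ is the first index with $t_J\ge L^4$. Level $j$ has the weight $\varphi_j(u)=\exp\big(-L^2(u-t_j)^2/(2t_j^2)\big)$.

The steps are as follows, each with fresh samples.

**Step 0.** Exchange $M$ independent quadruples of samples. If none fails, accept and stop. Otherwise draw $x_0$.

**Step 1.** Draw $M$ samples. Reject if a height lies outside $[0,L^2]$, or if either of $I_\pm$ contains fewer than $2M/L$ heights.

**Step 2.** Repeat $L^2$ times. Draw $X\sim\nu^{2k}$ and $y\sim\nu$. Put $r=h(X)+\eta g$, with $g$ a standard Gaussian row. Draw $U$ uniformly from the group
$$\mathcal G_r=\{U\text{ orthogonal}:\ \mathbf 1U=\mathbf 1,\ rU=r\}.$$
Draw $a$ uniformly among the unit vectors that have sum zero and are supported on the first $k$ coordinates. Reject unless
$$XU\in S^{2k},\qquad\|h(XU)-h(X)U\|\le k\zeta,\qquad|h(y+Xa)-h(y)-h(X)a|\le k\zeta .$$

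**Step 3.** Repeat $M$ times. Draw $X\sim\nu^3$, and let $z_1,z_2,z_3$ be the columns of $XV$. Put $\hat h=h(X)V$. Reject if, for some $i$, either $|h(z_i)-\hat h_i|>3\zeta$, or $\hat h_i>3\zeta$ and $z_i\notin S$.

**Step 4.** Draw $M$ samples. For each $j$, keep each sample $x$ independently with probability $\varphi_j(h(x))$. Group the kept samples into consecutive quadruples and exchange each one. Reject if an exchange fails, and accept otherwise.

The number of calls is $O(ML+MJ+kL^3)=O(L^{10}/\varepsilon)$.

### 3.4 From Heights to a Halfspace

Fix $x_0$. In Lemmas 5–7 we assume four conditions, one for each of Steps 1–4.

1. $\nu(h\notin[0,L^2])\le\delta$ and $\nu(h\in I_\pm)\ge1/L$.
2. One round of Step 2 rejects with probability at most $1/L$.
3. One round of Step 3 rejects with probability at most $\delta$.
4. If $\tilde\alpha_j=\int\varphi_j(h)\,d\nu\ge\delta$, then an exchange of four independent samples kept at level $j$ fails with probability at most $\delta/\tilde\alpha_j$.

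**Lemma 5.** *There is an affine function $\ell$ with $\nu(|h-\ell|>k\eta)\le1/k$.*

*Proof.* Use the variables of Step 2. Let $\tilde X$ be $X$ with the row $r$ appended. Its columns are independent, with a common density on $\mathbb R^{n+1}$.

**The law of $\tilde X$ is nearly invariant.** Consider the measure $\gamma^{2k}(dX)\,dr\,dU$, where $dU$ is uniform on $\mathcal G_r$. With respect to it, $(X,r,U)$ has density
$$D(X,r)\propto1_{S^{2k}}(X)\exp\big(-\|r-h(X)\|^2/(2\eta^2)\big).$$
The bijection $(X,r,U)\mapsto(XU,r,U)$ preserves the measure, by Lemma 1. Since $rU=r$, it follows that
$$\mathrm{TV}(\tilde XU,\tilde X)\le\mathbb E\big(1-D(XU,r)/D(X,r)\big)_+ .$$
If the round passes, then $XU\in S^{2k}$ and $\|r-h(XU)\|\le\eta\|g\|+k\zeta$. The density ratio is then at least $\exp(-k\varepsilon\|g\|-k^2\varepsilon^2/2)$. By Condition 2,
$$\mathrm{TV}(\tilde XU,\tilde X)=o(1).\tag{2}$$

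**The vector $\tilde Xa$ is nearly Gaussian.** Draw $a'$ independently like $a$, but on the last $k$ coordinates, and put $A=(a,a')$. The two columns of $\tilde XA$ are independent and have a common density. We verify the hypothesis of Lemma 2 for them.

Suppose two orthonormal pairs $A,A'$ satisfy $\mathbf 1A=\mathbf 1A'=0$ and $rA=rA'$. Then an element of $\mathcal G_r$ maps $A$ to $A'$. So, given $\tilde X$, the law of $\tilde XUA$ depends on $A$ only through $rA\in\mathbb R^2$. The same applies to the rotated pair $R_\theta(A)$. Using (2) twice,
$$\mathrm{TV}\big(R_\theta(\tilde XA),\tilde XA\big)\le o(1)+\mathbb E_r\,\mathrm{TV}\big(R_\theta(rA),\,rA\ \big|\ r\big).\tag{3}$$

Given $r$, we have $rA=(s\xi,s'\xi')$, where $s^2,s'^2$ are the sample variances of the two halves of $r$. The variables $\xi,\xi'$ are independent, and each is $\sqrt{k-1}$ times a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. Their law tends to $N(0,1)$ in total variation.

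Clipping heights to $[0,L^2]$ changes $r$ with probability at most $2k\delta=o(1)$. After clipping, each entry of $r$ has variance at least $L^{-3}$, by Condition 1, and fourth moment $O(L^8)$. The sample variances have standard deviation $O(L^4/\sqrt k)=O(L^{-4})$, so $s/s'\to1$ in probability.

Thus (3) is $o(1)$, uniformly in $\theta$. By Lemma 2, $(Xa,ra)$ is within $o(1)$ of a centered Gaussian. Write that Gaussian as $(Z,\langle w,Z\rangle+\sigma Z')$, with $Z'$ standard normal and independent of $Z$.

**The residual is small.** Fix $y$ for which the last check of Step 2 fails with conditional probability at most $1/L$. Since $ra=h(X)a+\eta\,ga$ and $k\zeta\le\eta$, with probability at least $0.94$ we have
$$|ra-(h(y+Xa)-h(y))|\le3\eta .$$
So $\langle w,Z\rangle+\sigma Z'$ is within $3\eta$ of a function of $Z$ with probability at least $0.9$. This forces $\sigma\le3\eta$.

Put $e=h-\langle w,\cdot\rangle$. Then $e(X)a=ra-\langle w,Xa\rangle-\eta\,ga$, so $|e(X)a|\le12\eta$ with probability at least $0.99$.

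Given $X$, the variable $e(X)a$ has the law of $s_e\xi$, where $s_e^2$ is the sample variance of $e(x_1),\dots,e(x_k)$. Since $\Pr[|\xi|>0.1]\ge0.9$, we get $s_e\le120\eta$ with probability at least $1/2$. On this event, $|e(x_i)-e(x_1)|\le2\sqrt k\,s_e\le k\eta$ for all $i\le k$.

Fix $x_1$ for which the event has conditional probability at least $1/2$, and let $\ell=\langle w,\cdot\rangle+e(x_1)$. Independence gives $\nu(|h-\ell|\le k\eta)^{k-1}\ge1/2$, which implies the claim. ∎

**Lemma 6.** *The same $\ell$ satisfies $\nu(|h-\ell|>\varepsilon^{5/2})\le6L^2\delta$.*

*Proof.* Put $e=h-\ell$ and $\pi(t)=\nu(|e|>t)$. Let $t\ge k\eta$, so that $\pi(t)\le1/k$. In Step 3, consider the event that

- $h(x_1)\in[0,L^2]$ and $|e(x_1)|>L^4t$;
- $h(x_2)\in I_+$, $h(x_3)\in I_-$, and $|e(x_2)|,|e(x_3)|\le t$.

By Condition 1, its probability is at least $(\pi(L^4t)-\delta)/(2L^2)$.

On this event, $\hat h_1\ge2v'/L>3\zeta$ and $\hat h_2,\hat h_3\ge1/4$. If the round passes, all three $z_i$ therefore lie in $S$. Also $\ell(XV)=\ell(X)V$, so for each $i$,
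$$|e(z_i)|\ge\tfrac\omega2L^4t-2t-3\zeta>t .$$
One large error has thus produced three errors inside $S$. By Lemma 1, this has probability at most $\pi(t)^3$. With Condition 3,
$$\pi(L^4t)\le\delta+2L^2(\delta+\pi(t)^3)\le\max\big(6L^2\delta,\ 2\pi(t)^2\big).$$

Iterate $\lceil\log_2(2L)\rceil$ times from $t=k\eta$. Since $(2/k)^{2L}<\delta$, the probability falls to at most $6L^2\delta$. The threshold grows to $k\eta L^{O(\log L)}\le\varepsilon^{5/2}$. ∎

**Lemma 7.** *The halfspace $H=\{\ell\ge-\delta\}$ satisfies $\gamma(S\triangle H)\le\varepsilon p$.*

*Proof.* Condition 1 and Lemma 6 give
$$\gamma(S\setminus H)/p\le7L^2\delta=o(\varepsilon),\qquad \nu(\ell\in[0.4,1))\ge\tfrac1{2L},\qquad\nu(\ell\in(1,2.1])\ge\tfrac1{2L}.\tag{4}$$
In particular, $\ell$ is not constant.

Let $\lambda$ and $\lambda_S$ be the images under $\ell$ of $\gamma/p$ and $\nu$. Then $\lambda_S\le\lambda$, and the density $q$ of $\lambda$ is a multiple of a normal density. We must bound $\lambda-\lambda_S$ on $[-\delta,\infty)$.

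**An occupied level is filled.** Fix $j$, and put
$$\alpha=\int\varphi_j\,d\lambda_S,\qquad\alpha^*=\int\varphi_j\,d\lambda .$$
The distribution $\gamma_j\propto\varphi_j(\ell)\gamma$ is a nondegenerate Gaussian, and $\gamma_j(S)=\alpha/\alpha^*$. The weight $\varphi_j$ is $(L/\delta)$-Lipschitz, so Lemma 6 gives
$$\int|\varphi_j(h)-\varphi_j(\ell)|\,d\nu\le7L^2\delta .$$

Suppose $\alpha\ge L^3\delta$. Then $\tilde\alpha_j\ge\alpha/2$, and the law of a kept sample is within $7L^2\delta/\alpha$ of $\gamma_j|_S$. Condition 4 gives $\beta(\gamma_j,S)=O(L^2\delta/\alpha)$.

By Lemma 4, $1-\alpha/\alpha^*=O(L^2\delta/\alpha)=o(1)$. Hence $\alpha^*\le2\alpha$, and
$$\int\varphi_j\,d(\lambda-\lambda_S)=\alpha^*-\alpha=O(L^2\delta).\tag{5}$$

**Filling spreads to neighboring levels.** Let $D_j=[t_j,t_{j+1})$ for $0\le j<J$. On $D_j$ and its neighbors, $\varphi_j\ge e^{-5}$. So (5) yields
$$\lambda_S(D_j)\ge L^4\delta\quad\Longrightarrow\quad(\lambda-\lambda_S)(D_i)\le L^4\delta\ \text{ for }|i-j|\le1.\tag{6}$$

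The function $y\mapsto e^yq(e^y)$ is unimodal. Indeed, its logarithmic derivative has the form $1-e^y(e^y-c)/\sigma^2$, which changes sign once. The numbers $\lambda(D_j)$ are its integrals over consecutive intervals of equal length, so they form a unimodal sequence. Hence
$$\mathcal J=\{j:\lambda(D_j)\ge2L^4\delta\}$$
is an interval of integers.

By (4), some $j$ has $\lambda_S(D_j)\ge1/(2LJ)\ge2L^4\delta$. This $j$ lies in $\mathcal J$. By (6), the inequality $\lambda_S(D_j)\ge L^4\delta$ passes to each neighbor in $\mathcal J$, so it holds throughout $\mathcal J$.

Consequently $(\lambda-\lambda_S)(D_j)\le2L^4\delta$ for every $j$, whether or not $j\in\mathcal J$. Summing,
$$(\lambda-\lambda_S)([\delta,L^4])=O(L^6\delta)=o(\varepsilon),\qquad\lambda([\delta,L^4])\le2.\tag{7}$$

**The two ends are negligible.** By (4) and log-concavity, $q(1)\ge1/(3L)$. By (7), some $u\in(1,1+L^2]$ has $q(u)\le2/L^2\le q(1)/e$. Beyond $u$, the slope of $\ln q$ is at most $-1/L^2$. Thus
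$$\lambda([L^4,\infty))\le2e^{2-L^2}=o(\varepsilon).$$

Suppose $q\ge L$ at a point of $[-\delta,\delta]$. Interpolating $\ln q$ between that point and $1$ gives $q\ge L/2$ on $[\delta,L^{-1/2}]$, contrary to (7). So $\lambda([-\delta,\delta])\le2L\delta=o(\varepsilon)$.

These two bounds, with (4) and (7), prove the lemma. ∎

**Theorem 1.** *For every $n$, every nondegenerate Gaussian $\gamma$ on $\mathbb R^n$, and every Borel set $S$ with $\gamma(S)>0$, the tester makes $O(\varepsilon^{-1}\log^{10}(1/\varepsilon))$ calls. It accepts with probability at least $0.8$ if $S$ is a halfspace, and rejects with probability at least $0.8$ if $S$ is $\varepsilon$-far.*

*Proof.* **Soundness.** Let $S$ be $\varepsilon$-far. Comparison with $\mathbb R^n$ gives $1-p>\varepsilon/2$. By Lemma 4, Step 0 accepts with probability $e^{-\Omega(\varepsilon M)}=o(1)$.

By Lemma 7, one of Conditions 1–4 fails for every $x_0$. The corresponding step then rejects with probability $1-o(1)$. For Conditions 1–3, this follows from independent repetition and Chernoff's bound.

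If Condition 4 fails at level $j$, the expected number of kept samples is $\tilde\alpha_jM\ge L$. So with probability $1-o(1)$ there are at least $\tilde\alpha_jM/10$ quadruples. They all pass with probability at most $e^{-\delta M/10}=o(1)$.

**Completeness.** Let $S$ be a halfspace. If $1-p\le\varepsilon^2$, then $\beta(\gamma,S)\le4(1-p)/p^4$, and Step 0 accepts with probability $1-o(1)$.

Otherwise $S=\{Z\ge t\}$, where $Z$ is affine and standard normal under $\gamma$, and $t\ge-2\sqrt L$. Under $\nu$, the variable $Y=Z-t$ is log-concave. Let $\sigma$ be its standard deviation. We have $\mathbb EY=O(\sqrt L\,\sigma)$ in both of the possible cases:

- If $t\ge0$, the density decreases on $[0,\infty)$, so (F4) bounds the median by $O(\sigma)$.
- If $t<0$, then $\sigma=\Omega(1)$ and $\mathbb EY\le|t|+1$.

With probability $0.9$, the value $y_0=Y(x_0)$ lies between the 5% and 95% quantiles. Assume this, and put $\ell=Y/y_0$. By (F4), $0.05\sigma\le y_0=O(\sqrt L\,\sigma)$ and $|y_0-\mathbb EY|=O(\sigma)$. Hence
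$$\nu(\ell\le\varepsilon^2)\le L\varepsilon^2,\qquad\nu(\ell>L^2-1)=e^{-\Omega(L^2)} .$$
So with probability $1-o(1)$, every sample has $\varepsilon^2<\ell\le L^2-1$. Every point whose height is computed then has $|\ell|\le1/\varepsilon$, and every height is within $\zeta$ of $\ell$.

*Step 1.* By (F4), each of the intervals $y_0\pm[0.01\sigma,0.02\sigma]$ has probability $\Omega(1)$. After division by $y_0$, they lie inside $I_\pm$, at distance more than $\zeta$ from the endpoints. The step passes with probability $1-o(1)$.

*Steps 2 and 3.* The height checks hold because $\ell$ is affine, and $\hat h_i>3\zeta$ implies $\ell(z_i)>0$. In Step 2,
$$\ell(XU)-\ell(X)=(\ell(X)-r)(U-I).$$
Its norm is below $\varepsilon^2$ in all rounds, with probability $1-o(1)$. Then $XU\in S^{2k}$.

*Step 4.* A sample with $|h-t_j|>t_j/10$ is kept at level $j$ with probability at most $e^{-L^2/200}$. With probability $1-o(1)$, this never happens. An exchanged point is an affine combination whose coefficients have absolute sum at most 2. It therefore has $\ell\ge t_j-2(t_j/10+\zeta)>0$.

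The tester accepts with probability at least $0.9-o(1)$. ∎

### 3.5 Optimality and Additive Error

#### 3.5.1 A Lower Bound

**Theorem 2.** *For every $n$ and $\varepsilon\le1/8$, a relative-error tester needs $\Omega(1/\varepsilon)$ calls, even if $\gamma$ is known.*

*Proof.* Partition a halfspace $H$ of positive measure into $N$ cells of equal measure. Form $S$ by deleting each cell independently with probability $4\varepsilon$. In this proof, limits are taken as $N\to\infty$.

Indicators of halfspaces are totally bounded in $L^1(\gamma)$. So Chebyshev's inequality gives $\gamma(S\cap H')\to(1-4\varepsilon)\gamma(H\cap H')$ in probability, uniformly over halfspaces $H'$. Up to a vanishing error,
$$\gamma(S\triangle H')\ge(1-4\varepsilon)\gamma(H\setminus H')+4\varepsilon\gamma(H\cap H')\ge4\varepsilon\gamma(H).$$
Thus $S$ is $\varepsilon$-far with probability tending to one.

Give a tester $Q$ samples in advance, followed by $Q$ queries. Up to vanishing total variation, we may generate the experiment differently: draw the samples from $\gamma|_H$, keep their cells, and delete the other cells independently. Indeed, for samples in distinct cells the likelihood ratio is $((1-4\varepsilon)N/N')^Q$, where $N'$ counts the surviving cells, and this tends to one.

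The run on $S$ then agrees with the run on $H$ unless a query hits a deleted cell, which has probability at most $4\varepsilon Q$. Hence $4\varepsilon Q\ge1/3$. ∎

#### 3.5.2 Additive Error under an Unknown Gaussian

Suppose that we have unlabeled samples from $\gamma$ and membership queries, and must reject when $\gamma(S\triangle H)>\varepsilon$ for every halfspace $H$.

Label $O(1/\varepsilon)$ samples. With probability $0.99$, we either correctly conclude that $p\le\varepsilon$ and accept, or obtain $\hat p$ with $p\le\hat p\le4p$ and $p=\Omega(\varepsilon)$. In the second case, apply Theorem 1 with accuracy $\varepsilon/\hat p$. It needs $O((p/\varepsilon)\log^{10}(1/\varepsilon))$ calls. Each sample from $\nu$ costs $O(1/p)$ calls in expectation, by rejection sampling.

Stop at 100 times the bound on the expected cost. This gives an additive-error tester with $O(\varepsilon^{-1}\log^{10}(1/\varepsilon))$ calls and success probability above $2/3$.

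## 4 Conclusion

Relative-error testing of Gaussian halfspaces takes $\tilde\Theta(1/\varepsilon)$ calls, in every dimension and for classes of every probability. The proof recovers an affine function from local height measurements, and then shows that the class fills the halfspace this function defines.

The tester is adaptive, has two-sided error and queries exact real points. We have not optimized its logarithmic factors. The argument relies on rotations and does not cover the Boolean cube, where the $\tilde\Omega(\log n)$ bound of [7] applies. Whether polylogarithmically many calls suffice there is a natural next question.
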